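\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Dynkin games in discrete time with non-monotone $g$-expectations: equilibria and counterexamples for pairs of drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

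\begin{abstract}
Grigorova and Quenez proved that a non-zero-sum Dynkin game in discrete time with ordered payoffs has a Nash equilibrium when both agents use monotone $g$-expectations with jumps. We study how far monotonicity can be relaxed. We attach an index $0$, $1$ or $2$ to every Lipschitz driver; their drivers have index $0$. If the two indices add up to at most $2$, every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. This condition is also necessary when the drivers are deterministic and time-homogeneous and the jumps come from a single Poisson process. In that setting, for \emph{every} pair of drivers whose indices add up to $3$ or more, we construct a game with three dates and bounded ordered payoffs which, for some $\varepsilon>0$, has no $\varepsilon$-equilibrium in non-randomized stopping times. In the same setting, for drivers which are concave or convex in the jump variable, all games have an exact equilibrium if and only if one of the drivers has index $0$.
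\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs), in the non-linear form due to Pardoux and Peng \cite{PP}, provide time-consistent evaluations of random payoffs, the $g$-expectations, and hence dynamic risk measures. In a Brownian filtration every Lipschitz driver $g$ gives a monotone evaluation. This fails in the presence of jumps \cite{BBP}, and monotonicity is then secured by a one-sided condition on the driver \cite{Royer,QS}. The condition excludes some natural criteria. For a Poisson process of intensity $\lambda$, the local standard deviation principle (cf.\ \cite{BMPY,PS}) corresponds to the driver
\begin{equation}\label{sd}
g_\alpha(z,\ell)=-\alpha\sqrt{z^2+\lambda\ell^2},\qquad \alpha\geq0,
\end{equation}
which satisfies it only when $\alpha\leq\sqrt\lambda$.

Stopping games go back to Dynkin \cite{Dynkin} and include the game options of Kifer \cite{Kifer}. For non-zero-sum games with classical expectations we refer to \cite{HZ,LS}. Grigorova and Quenez \cite{GQ} considered two agents who stop on a finite grid of dates and assess their payoffs by $g$-expectations with Lipschitz drivers $f_1$ and $f_2$. They obtained a Nash equilibrium under a single further assumption on the drivers: both satisfy the one-sided condition. Their result was extended to abstract evaluations and Bermudan strategies in \cite{GQY}, and exponential indifference values were treated in continuous time in \cite{KK}. In all these works the evaluations are monotone, as they are in recent work on the problem with one agent \cite{GA,BLO}.

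We ask for which pairs $(f_1,f_2)$ the existence result of \cite{GQ} survives. Suppose first that there is one Poisson process and that the drivers are deterministic and time-homogeneous. The answer depends on the maps
\[
\ell\longmapsto g(y,z,\ell)+\lambda\ell,\qquad (y,z)\in\R^2 ,
\]
which \cite{GQ} requires to be non-decreasing. We set
\begin{itemize}
\item $\ind(g)=0$ if these maps are all non-decreasing or all non-increasing;
\item $\ind(g)=1$ if each of them is monotone, but they have no common direction;
\item $\ind(g)=2$ if one of them is not monotone.
\end{itemize}
Our main result (Theorems \ref{thmA} and \ref{thmB}) is that, in this setting,
\begin{equation}\label{main}
\text{every game has $\varepsilon$-equilibria for all $\varepsilon>0$}
\iff \ind(f_1)+\ind(f_2)\leq2 .
\end{equation}
Thus the right hypothesis concerns the pair, and cannot be split into one hypothesis for each agent. A driver of index $0$ is compatible with every opponent. A driver of index $1$ is compatible with all drivers of index $1$, and with no driver of index $2$. We prove the sufficiency in \eqref{main} for random drivers and a general Poisson random measure. For two drivers $g_{\alpha_1},g_{\alpha_2}$ of the form \eqref{sd}, we show that every game option has an exact equilibrium if and only if $\min(\alpha_1,\alpha_2)\leq\sqrt\lambda$, whereas \cite{GQ} requires $\max(\alpha_1,\alpha_2)\leq\sqrt\lambda$.

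Most of the work lies in the necessity. After a jump, an agent of index $2$ can be made to prefer both ends of his range of attainable values to its interior. We build a game in which the opponent's best reply shifts this range down when he aims at the top, and up when he aims at the bottom. The construction has to work for prescribed, merely Lipschitz, drivers. It also has to withstand the public randomization offered by the Brownian motion, and the right of the first agent to pre-empt the second.

Non-quasi-concave preferences are a known obstacle to equilibrium in game theory (cf.\ \cite{Crawford,DSS}). For game options, K\"uhn \cite{Kuhn} gave a counterexample with hedging and non-exponential utility, where past trading gains prevent a backward recursion. Our evaluations, by contrast, are all time-consistent, and we know of no published necessary condition on the drivers for the game of \cite{GQ}. We borrow three techniques: threats taken from an auxiliary zero-sum game, as in \cite{LS}; the short-time expansion of a $g$-expectation, as in \cite{BCHMP}; and the reduction to a Brownian BSDE before the first jump, as in \cite{KL}.

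Section \ref{s2} describes the game and defines the index. Section \ref{s3} proves existence. Section \ref{s4} contains the counterexamples and their consequences. Section \ref{s5} lists what remains open, and the Appendix proves a lemma on best replies.

\section{The framework}\label{s2}

Fix $T>0$ and a $\sigma$-finite measure space $(E,\mathcal K,\nu)$. Let $W$ be a one-dimensional Brownian motion, and $N$ an independent Poisson random measure with compensator $dt\otimes\nu(de)$ and compensated measure $\tilde N$. Let $(\cf_t)$ be their completed natural filtration and $\mathcal P$ the predictable $\sigma$-algebra. We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and scalar product of $L^2_\nu$.

A \emph{Lipschitz driver} is a $\mathcal P\otimes\mathcal B(\R^2)\otimes\mathcal B(L^2_\nu)$-measurable function $g(\omega,t,y,z,\ell)$, uniformly Lipschitz in $(y,z,\ell)$, with $\E\int_0^T g(t,0,0,0)^2dt<\infty$. For $\xi\in L^2(\cf_b)$, the BSDE
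\[
-dU_t=g(t,U_t,Z_t,l_t)\,dt-Z_t\,dW_t-\int_E l_t(e)\tilde N(dt,de),\qquad U_b=\xi,
\]
has a unique square-integrable solution, and so does a finite Lipschitz system of such equations \cite{TL,BBP}. We put $\ce^g_{t,b}(\xi):=U_t$. When the terminal time is a stopping time $\tau$, the driver is $g\I_{\{t\leq\tau\}}$. Two solutions on $[a,b]$, with drivers $g$ and $g'$, satisfy the standard estimate
\begin{multline}\label{apriori}
|U_a-U'_a|^2+\E\Big[\int_a^b\big(|Z_t-Z'_t|^2+\|l_t-l'_t\|_\nu^2\big)dt\,\Big|\,\cf_a\Big]\\
\leq C\,\E\Big[|U_b-U'_b|^2+(b-a)\int_a^b|(g-g')(t,U'_t,Z'_t,l'_t)|^2dt\,\Big|\,\cf_a\Big],
\end{multline}
where $C$ depends only on $T$ and the Lipschitz constant of $g$. (Apply It\^o's formula to $e^{\beta(t-a)}|U_t-U'_t|^2$ with $\beta=(b-a)^{-1}+\text{const}$.) The operators $\ce^g$ are time-consistent. They are also \emph{local}: if $\xi=\xi'$ on $A\in\cf_a$, then $\ce^g_{a,b}(\xi)=\ce^g_{a,b}(\xi')$ on $A$. None of these facts requires monotonicity.

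Let $f_1,f_2$ be Lipschitz drivers. A \emph{game} consists of dates $0=t_0<\dots<t_n=T$ and four adapted square-integrable sequences $X^1,Y^1,X^2,Y^2$ indexed by these dates. Agent $i$ chooses a stopping time $\tau_i$ with values in $\{t_0,\dots,t_n\}$ and maximizes $J_i$, where, as in \cite{GQ},
\begin{align*}
J_1(\tau_1,\tau_2)&=\ce^{f_1}_{0,\tau_1\wedge\tau_2}\big(X^1_{\tau_1}\I_{\{\tau_1\leq\tau_2\}}+Y^1_{\tau_2}\I_{\{\tau_2<\tau_1\}}\big),\\
J_2(\tau_1,\tau_2)&=\ce^{f_2}_{0,\tau_1\wedge\tau_2}\big(X^2_{\tau_2}\I_{\{\tau_2<\tau_1\}}+Y^2_{\tau_1}\I_{\{\tau_1\leq\tau_2\}}\big).
\end{align*}
A pair $(\tau_1,\tau_2)$ is an \emph{$\varepsilon$-equilibrium} if neither agent can gain more than $\varepsilon$ by changing his own stopping time, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. The payoffs are \emph{ordered} if $X^i\leq Y^i$ and $X^i_T=Y^i_T$ for $i=1,2$; these are the assumptions (A1) and (A2) of \cite{GQ}. A \emph{game option} is a game with ordered payoffs such that $Y^2=-X^1$ and $X^2=-Y^1$.

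\begin{definition}\label{defindex}
A \emph{sign} for $g$ is a $\mathcal P\otimes\mathcal B(\R^2)\otimes\mathcal K$-measurable map $\sigma(\omega,t,y,z,e)\in\{-1,1\}$ with the following property. There is a constant $K$ such that, $dP\otimes dt$-a.e., for all $y,z,\ell_1,\ell_2$, some $\gamma\in L^2_\nu$ satisfies
\[
\|\gamma\|_\nu\leq K,\qquad \sigma(t,y,z,\cdot)(1+\gamma)\geq0,\qquad
g(t,y,z,\ell_1)-g(t,y,z,\ell_2)\geq\langle\gamma,\ell_1-\ell_2\rangle_\nu .
\]
The \emph{index} $\ind(g)$ is $0$ if $g$ has a sign which does not depend on $(y,z)$, it is $2$ if $g$ has no sign, and it is $1$ otherwise.
\end{definition}

Assumption 2.1 of \cite{GQ} implies that $\sigma\equiv1$ is a sign. Since $\gamma\leq-1$ where $\sigma=-1$, every sign satisfies
\begin{equation}\label{finite}
\nu\{e:\sigma(t,y,z,e)=-1\}\leq K^2 .
\end{equation}
We enlarge $K$ so that it is also a Lipschitz constant of the drivers. The next assumption is in force in Section \ref{s4}, but not in Section \ref{s3}.

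\begin{Assumption}\label{H}
The set $E$ is a single point, so that $N$ is a Poisson process of intensity $\lambda>0$, and the drivers do not depend on $(\omega,t)$.
\end{Assumption}

\begin{Remark}\label{remH}
When $E$ is a single point, put $H(t,y,z,v):=g(t,y,z,v-y)+\lambda(v-y)$ and $\hat U_t:=U_{t-}+l_t$. Thus $\hat U_t$ is the value which $U$ takes if $N$ jumps at $t$, and the BSDE reads
\begin{equation}\label{Hform}
-dU_t=H(t,U_t,Z_t,\hat U_t)\,dt-Z_t\,dW_t-l_t\,dN_t .
\end{equation}
Under Assumption \ref{H}, $\sigma$ is a sign exactly when $\sigma(y,z)H(y,z,\cdot)$ is non-decreasing (take for $\lambda\gamma$ a difference quotient of $g$). Hence Definition \ref{defindex} agrees with the introduction. The drivers $-2\lambda\ell$, $\ -\lambda\ell+\sin z\arctan\ell$, and $g_\alpha$ with $\alpha>\sqrt\lambda$ have index $0$, $1$ and $2$ respectively.
\end{Remark}

\section{Existence of equilibria beyond monotonicity}\label{s3}

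\subsection{Comparison up to a sign}

\begin{lemma}\label{comp}
Let $\sigma$ be a sign for $g$, and let $\bar y,\bar z$ be square-integrable predictable processes. Let $S$ start at $1$ and change sign exactly at the atoms $(t,e)$ of $N$ with $\sigma(t,\bar y_t,\bar z_t,e)=-1$. For two solutions $(U,Z,l)$ and $(U',Z',l')$ on $[a,b]$ with driver $g$, put $\Delta:=S(U'-U)$ and $r:=|U-\bar y|+|Z-\bar z|$. Then
\[
(\Delta_a^+)^2\leq C\,\E\Big[(\Delta_b^+)^2+\int_a^b r_t^2\,dt\,\Big|\,\cf_a\Big],
\]
where $C$ depends only on $K$ and $T$. If $\sigma$ does not depend on $(y,z)$, the integral may be omitted.
\end{lemma}

\begin{proof}
By \eqref{finite}, $S$ changes sign finitely often. Write $\sigma(e)$ for $\sigma(t,\bar y_t,\bar z_t,e)$, and put $\kappa:=S_-(l'-l)$ and $\delta g:=g(U',Z',l')-g(U,Z,l)$. At an atom $(t,e)$, the process $\Delta$ jumps to $D(e):=\sigma(e)(\Delta_-+\kappa(e))$. By It\^o's formula, the drift of $(\Delta^+)^2$ is
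\[
-2\Delta^+S\,\delta g+\I_{\{\Delta>0\}}|Z'-Z|^2+\int_E\big[(D^+)^2-(\Delta^+)^2-2\Delta^+\kappa\big]d\nu .
\]
This is non-negative when $\Delta\leq0$. Suppose $\Delta>0$. Apply Definition \ref{defindex} at $(\bar y,\bar z)$, to $(l,l')$ if $S=1$ and to $(l',l)$ if $S=-1$. We get
\[
S\,\delta g\leq K(\Delta+|Z'-Z|)+2Kr+\langle\gamma,\kappa\rangle_\nu .
\]
Since $(1+\gamma)\kappa=|1+\gamma|D-(1+\gamma)\Delta$, we have
\[
(D^+)^2-\Delta^2-2\Delta(1+\gamma)\kappa\geq (D^+)^2-2\Delta|1+\gamma|D^++(1+2\gamma)\Delta^2\geq-\gamma^2\Delta^2 .
\]
The drift is therefore at least $-C(\Delta^+)^2-r^2$, and Gronwall's lemma gives the claim. If $\sigma$ does not depend on $(y,z)$, we may take $(\bar y,\bar z)=(U_-,Z)$ without changing $S$.
\end{proof}

\subsection{Construction of equilibria}

\begin{theorem}\label{thmA}
Let $f_1,f_2$ be Lipschitz drivers with $\ind(f_1)+\ind(f_2)\leq2$. Then every game, with ordered payoffs or not, has an $\varepsilon$-equilibrium for every $\varepsilon>0$. It has a Nash equilibrium if both indices are $0$, or if one index is $0$ and $E$ is a single point.
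\end{theorem}

We first split each date into two \emph{moves}. At date $t_k$, $k<n$, move $2k$ belongs to agent 1 and move $2k+1$ to agent 2. Put $G_{2k}:=(X^1_{t_k},Y^2_{t_k})$ for $k\leq n$, and $G_{2k+1}:=(Y^1_{t_k},X^2_{t_k})$ for $k<n$. Let $\ce^i_{2k}$ be the identity and $\ce^i_{2k+1}:=\ce^{f_i}_{t_k,t_{k+1}}$. A strategy specifies, for each move $j$ of the agent, an event $A_j$, known at the date of the move, on which he stops if the game is still running. The values of a pair of strategies are
\[
V^i_{2n}=G^i_{2n},\qquad V^i_j=G^i_j\,\I_{A_j}+\ce^i_j(V^i_{j+1})\,\I_{A_j^c}.
\]
Let $\tau_i$ be the first date at which agent $i$ stops, or $T$ if there is none. Every stopping time on the grid arises in this way, and $V^i_0=J_i(\tau_1,\tau_2)$ by locality and time-consistency.

\begin{proposition}\label{one}
If $\ind(f_i)=0$, agent $i$ has a strategy $B$ with the following property. Every strategy $A$ of the opponent can be modified, without changing its outcome against $B$, into a strategy $A^*$ to which $B$ is a best reply.
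\end{proposition}

\begin{proof}
Let $S$ be the process of Lemma \ref{comp} for $f_i$. At a move with date $t$, write $u\preceq u'$ for $S_tu\leq S_tu'$, and take maxima and minima in this order. By Lemma \ref{comp}, $\ce^i_j$ preserves the order, also on any event known at move $j$. Define
\[
L_{2n}:=G^i_{2n},\qquad C_j:=\ce^i_j(L_{j+1}),\qquad
L_j:=\begin{cases}\max(G^i_j,C_j)&\text{at the moves of agent } i,\\ \min(G^i_j,C_j)&\text{at the other moves,}\end{cases}
\]
and $B_j:=\{L_j=G^i_j\}$. The strategy $B$ uses $B_j$ at each move $j$ of agent $i$. Let $D_j$ be the union of the events $B_{j'}$ over the moves $j'<j$ of agent $i$, and put $A^*_j:=(A_j\setminus D_j)\cup(B_j\cap D_j)$. Against $B$, the game has ended before move $j$ on $D_j$, so $A$ and $A^*$ have the same outcome.

Let $V$ and $V'$ be the values of agent $i$ against $A^*$ when he plays, respectively, $B$ and any other strategy. Backward induction gives at once
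\[
V_j\succeq L_j\ \text{ everywhere},\qquad V'_j\preceq L_j\ \text{ on } D_j .
\]
We show $V'_j\preceq V_j$, again by backward induction. The step is clear at a move of the opponent. Consider a move of agent $i$. On $B_j\subset D_{j+1}$ we have $\ce^i_j(V'_{j+1})\preceq C_j\preceq G^i_j=V_j$. Outside $B_j$, the value $V_j=\ce^i_j(V_{j+1})$ dominates both $\ce^i_j(V'_{j+1})$ and $C_j\succeq G^i_j$. In both cases $V'_j\preceq V_j$. As $S_0=1$, we obtain $V'_0\leq V_0$.
\end{proof}

When the signs depend on $(y,z)$, they depend on the equilibrium itself. We break this circle by freezing $(y,z)$ on short intervals.

\begin{proposition}\label{two}
If $f_1$ and $f_2$ have signs $\sigma_1$ and $\sigma_2$, every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. If the signs do not depend on $(y,z)$, it has a Nash equilibrium.
\end{proposition}

\begin{proof}
\emph{Step 1: a system indexed by the signs.} Let $\Sigma:=\{-1,1\}^2$. Given predictable processes $(\bar y^{i,s},\bar z^{i,s})$, $i=1,2$, $s\in\Sigma$, define
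\[
\psi^s_t(e):=\big(s_i\,\sigma_i(t,\bar y^{i,s}_t,\bar z^{i,s}_t,e)\big)_{i=1,2}\in\Sigma .
\]
Consider the system of eight BSDEs, with unknowns $(U^{i,s},Z^{i,s},l^{i,s})$, whose drivers are
\begin{equation}\label{system}
f_i(t,U^{i,s},Z^{i,s},\bar l^{\,i,s})+\int_E(\bar l^{\,i,s}-l^{i,s})\,d\nu,\qquad
\bar l^{\,i,s}(e):=U_-^{i,\psi^s(e)}+l^{i,\psi^s(e)}(e)-U_-^{i,s}.
\end{equation}
By \eqref{finite}, $\bar l^{\,i,s}=l^{i,s}$ outside a set of $\nu$-measure at most $2K^2$. So the system is Lipschitz, uniformly in $(\bar y,\bar z)$, and its drivers differ from the \emph{decoupled} drivers $f_i(t,U^{i,s},Z^{i,s},l^{i,s})$ by at most $C(|U|+\|l\|_\nu)$.

Let $S=(S^1,S^2)$ start at $(1,1)$ and jump to $\psi_t^{S_{t-}}(e)$ at each atom $(t,e)$ of $N$. The jump of $U^{i,S_t}_t$ at such an atom is $\bar l^{\,i,S_{t-}}_t(e)$, and the integral in \eqref{system} compensates the change of integrand. Hence $(U^{i,S},Z^{i,S_-},\bar l^{\,i,S_-})$ solves the BSDE with driver $f_i$.

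\emph{Step 2: the strategies.} Refine the grid into intervals of length at most $h\leq1$, and proceed backwards from $U^{i,s}_T=G^i_{2n}$. On each small interval, first solve the decoupled equations and call $(\bar y,\bar z)$ the first two components of their solution, with $\bar y$ taken left-continuous. Then solve \eqref{system} with this $(\bar y,\bar z)$ and the same terminal value.

On reaching a date $t_k$, perform the moves $j=2k+1$ and $j=2k$ in this order, separately for each $s$. If $w\in\R^2$ is the current vector, the owner $i$ of the move stops when $s_iG^i_j\geq s_iw^i$, and $w$ is then replaced by $G_j$. The resulting vector is the terminal value for the preceding interval.

In the game, the agents use at date $t_k$ the decisions attached to $s=S_{t_k}$. By Step 1, the value of agent $i$ between two dates is $U^{i,S}$.

\emph{Step 3: verification.} Applying \eqref{apriori} to the system on each of the $n$ intervals $[t_k,t_{k+1}]$ bounds $\E\int_0^T(|U|^2+\|l\|_\nu^2)dt$ independently of $h$. On each small interval $I$, \eqref{apriori} also gives
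\[
\E\int_I\big(|U-\bar y|^2+|Z-\bar z|^2\big)dt\leq Ch\,\E\int_I\big(|U|^2+\|l\|_\nu^2\big)dt .
\]
The sum of the left-hand sides is thus at most $Ch$.

Let $V$ be the values of agent $i$, and $V'$ his values after a deviation; the process $S$ is not affected by the deviation. At any move, $(S^i(V'_j-V_j))^+$ is at most the same expression for the continuation values $\ce^i_j(V'_{j+1})$ and $\ce^i_j(V_{j+1})$. Indeed, the opponent's decisions are unchanged, and the prescribed decision of agent $i$ maximizes $S^iV_j$. Between two dates we apply Lemma \ref{comp} with $(\bar y^{i,S_-},\bar z^{i,S_-})$. After $n$ steps we get $((V'_0-V_0)^+)^2\leq Ch$, with $C$ independent of $h$ and of the deviation. If the signs do not depend on $(y,z)$, the bound is $0$.
\end{proof}

\noindent\textbf{Conclusion.} If both indices are at most $1$, Proposition \ref{two} applies. If one index is $0$, apply Proposition \ref{one} with $A$ an $\varepsilon$-best reply to $B$. Such a reply exists because the opponent's values are bounded, by \eqref{apriori}. When $E$ is a single point, Lemma \ref{best} of the Appendix provides an exact best reply. This proves Theorem \ref{thmA}.

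\section{Games without approximate equilibria}\label{s4}

Throughout this section Assumption \ref{H} holds, and $H_i$ is the function associated with $f_i$ in Remark \ref{remH}.

\subsection{Preliminary results}

Let $\theta$ be the first jump time of $N$. For $0<h\leq1\wedge T$, put $P^0:=P(\,\cdot\,|\,\theta>h)$ and $P^1:=P(\,\cdot\,|\,\theta\leq h)$, with expectations $\E^0$ and $\E^1$. Let $\zeta_h$ be $W_h$ truncated at $\pm h^{1/4}$.

\begin{lemma}\label{window}
Let $g\in\{f_1,f_2\}$, and let $\xi,\xi'$ be bounded and $\cf_h$-measurable.
\begin{enumerate}
\item[(i)] Almost surely, $|\ce^g_{t,h}(\xi)-\E[\xi|\cf_t]|\leq C\sqrt h$ for all $t\leq h$.
\item[(ii)] If $\xi=y+z\zeta_h$ on $\{\theta>h\}$, then
$\big|\ce^g_{0,h}(\xi)-y-h\,\E^1H(y,z,\E[\xi|\cf_\theta])\big|\leq Ch^{3/2}$.
\item[(iii)] If $\xi\leq\xi'$, with equality on $\{\theta\leq h\}$, then
$\big(\E^0\sqrt{\xi'-\xi}\,\big)^2\leq C\big(\ce^g_{0,h}(\xi')-\ce^g_{0,h}(\xi)\big)$.
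\end{enumerate}
The constant depends only on $g,\lambda,T$ and, in (i) and (ii), on bounds for $|\xi|,|y|,|z|$.
\end{lemma}

\begin{proof}
Let $(U,Z,l)$ be the solution with terminal value $\xi$. By \eqref{apriori}, $U_t$ and $\E[\int_t^h(Z^2+l^2)du|\cf_t]$ are bounded. The Cauchy--Schwarz inequality, applied to the integral of the driver, gives (i).

For a bounded predictable $F$ we have
\begin{equation}\label{compens}
\E[F_\theta\I_{\{\theta\leq h\}}]=\lambda\E\int_0^{\theta\wedge h}F_u\,du,
\quad\text{hence}\quad
\E^0\int_0^hF_u\,du=h\,\E^1F_\theta+O(h^2).
\end{equation}
Since $\hat U_\theta=U_\theta$, the first identity shows that $\hat U$ is bounded $dP^0\otimes du$-a.e. Under $P^0$, the process $W$ is still a Brownian motion, and \eqref{Hform} is a Brownian BSDE with driver $H(\cdot,\cdot,\hat U_u)$. Compare it with $(y+zW_u,z)$, which solves the equation with driver $0$. As $\E|\zeta_h-W_h|^2\leq Ch^2$, estimate \eqref{apriori} under $P^0$ yields $\E^0\int_0^h(|U-y|+|Z-z|)du\leq Ch^{3/2}$. Therefore
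\[
U_0=y+\E^0\int_0^hH(y,z,\hat U_u)\,du+O(h^{3/2}),
\]
and (ii) follows from \eqref{compens} and (i).

In (iii), locality gives $U_\theta=U'_\theta$ on $\{\theta\leq h\}$, so $\hat U=\hat U'$ $dP^0\otimes du$-a.e. Linearizing the two Brownian BSDEs, we get $U'_0-U_0=\E^0[\Lambda(\xi'-\xi)]$, where $\Lambda$ is a stochastic exponential with bounded coefficients. Since $\E^0\Lambda^{-1}\leq C$, the Cauchy--Schwarz inequality gives (iii).
\end{proof}

\begin{definition}
An \emph{elementary game} $\Gamma$ of \emph{duration} $d>0$ consists of three bounded $\cf_d$-measurable vectors $O_1,O_2,O_0$ with values in $\R^2$ such that
\begin{equation}\label{order}
O^1_1\leq O^1_2,\qquad O^2_2\leq O^2_1 .
\end{equation}
A \emph{profile} is a pair of events $A_1,A_2\in\cf_d$, on which the agents stop. Its outcome $\xi$ is $O_1$ on $A_1$, $O_2$ on $A_2\setminus A_1$, and $O_0$ elsewhere. Put $J_i:=\ce^{f_i}_{0,d}(\xi^i)$, and let $m_i$ and $M_i$ be the infimum and supremum of $J_i$ when $A_i$ alone varies. The \emph{position} of the profile is $\pi:=(m_i,J_i,M_i)_{i=1,2}\in\R^6$. We denote by $\cc(\Gamma)$ the closed convex hull of all positions.

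For a continuous function $\varphi$, the \emph{regret} of agent $i$ is $R_i^\varphi(\pi):=\max_{[m_i,M_i]}\varphi-\varphi(J_i)$. The game is \emph{$(\varphi_1,\varphi_2)$-blocked} if $R_1^{\varphi_1}+R_2^{\varphi_2}>0$ on $\cc(\Gamma)$.
\end{definition}

The set $\cc(\Gamma)$ is compact and the regrets are continuous, so in a blocked game their sum is bounded away from $0$. The regrets $R_i^{\id}=M_i-J_i$ and $R_i^{-\id}=J_i-m_i$ are linear. By \eqref{apriori}, the position is a continuous function of the profile for the distance $P(A\triangle A')$.

To \emph{carry forward} a bounded $\cf_a$-measurable payoff $\eta$ of agent $i$ to a time $b$ means to solve $\dot u=-f_i(u,0,0)$ from $u_a=\eta$. Then $\ce^{f_i}_{a,b}(u_b)=\eta$.

\begin{lemma}\label{realize}
If there is an $(\id,\id)$-blocked elementary game of duration $d<T$, then some game with dates $\{0,d,T\}$ and bounded ordered payoffs has no $\varepsilon$-equilibrium for small $\varepsilon>0$.
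\end{lemma}

\begin{proof}
Put $(X^1_d,Y^2_d):=O_1$ and $(Y^1_d,X^2_d):=O_2$, and let $X^i_T=Y^i_T$ be $O^i_0$ carried forward. Put $X^i_0:=-\beta$ and $Y^i_0:=\beta$, where $\beta-1$ exceeds all the values $|J_i|$ of the elementary game. An agent who ends the game at time $0$ gains at least $1$ by waiting. All other pairs of stopping times are profiles of the elementary game, where the sum of the regrets is bounded away from $0$.
\end{proof}

Elementary games can be composed. Given $h>0$ and games of a common duration $d$, select one of them by an $\cf_h$-measurable rule and play it with the increments of $(W,N)$ after $h$. This is an elementary game of duration $h+d$. Call a profile \emph{simple} if, on each cell of a finite $\cf_h$-measurable partition, it is a fixed profile of the selected game. Simple profiles are dense. Such a profile has an $\cf_h$-measurable position $\pi$ in the selected game, and the following holds.

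\begin{itemize}
\item[(S)] The value of agent $i$ at time $h$ is $J_i(\pi)$. Each of his deviations gives a value at time $h$ in $[m_i(\pi),M_i(\pi)]$. Every $\cf_h$-measurable variable in this interval is a uniform limit of such values.
\end{itemize}

The first two assertions follow from locality and time-homogeneity, first for simple deviations and then by density. For the third, note that the values which an agent can obtain against a fixed strategy form an interval: two events $A,A'$ are joined by the continuous path $(A\cap\{W_d>r\})\cup(A'\cap\{W_d\leq r\})$, $r\in[-\infty,\infty]$. It then suffices to use, on each cell, a finite net of this interval.

\begin{lemma}\label{mix}
Let $\Gamma,\Gamma'$ have duration $d$, and let $\varrho\in(0,1)$. If $R_1^{\varphi_1}+R_2^{\varphi_2}>0$ on $\varrho\,\cc(\Gamma)+(1-\varrho)\cc(\Gamma')$, there are $(\varphi_1,\varphi_2)$-blocked games of duration arbitrarily close to $d$.
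\end{lemma}

\begin{proof}
Select $\Gamma$ on an event of $\cf_h$ of probability $\varrho$, and $\Gamma'$ elsewhere. By (S) and Lemma \ref{window}(i), the position of a simple profile is within $C\sqrt h$ of $\E\pi$, which belongs to the compact convex set $\varrho\,\cc(\Gamma)+(1-\varrho)\cc(\Gamma')$. So the closed convex hull of the positions lies within $C\sqrt h$ of this set. Take $h$ small.
\end{proof}

\begin{lemma}\label{jump}
Let $\Gamma$ have duration $d$ and be $(\varphi_1,\varphi_2)$-blocked, where $\varphi_i=s_iH_i(y_i,z_i,\cdot)$ and $s_i\in\{-1,1\}$. Then there are $(s_1\id,s_2\id)$-blocked games of duration arbitrarily close to $d$.
\end{lemma}

\begin{proof}
Play $\Gamma$ after time $h$ on $\{\theta\leq h\}$. On $\{\theta>h\}$, let all three outcomes give agent $i$ the amount $y_i+z_i\zeta_h$, carried forward from $h$ to $h+d$. For a simple profile, put $\bar\pi:=\E[\pi|\cf_\theta]\in\cc(\Gamma)$ on $\{\theta\leq h\}$. By Lemma \ref{window}(ii), the value $J_i$ in the new game satisfies
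\[
s_iJ_i=s_iy_i+h\,\E^1\varphi_i(J_i(\bar\pi))+O(h^{3/2}).
\]
Choose an $\cf_\theta$-measurable $u\in[0,1]$ such that $(1-u)m_i(\bar\pi)+uM_i(\bar\pi)$ maximizes $\varphi_i$ on $[m_i(\bar\pi),M_i(\bar\pi)]$. By (S), agent $i$ can bring his value at time $h$ arbitrarily close to $(1-u)m_i(\pi)+uM_i(\pi)$ on $\{\theta\leq h\}$. By Lemma \ref{window}(ii) again, the sum of the two regrets in the new game is at least
\[
h\,\E^1\big[R_1^{\varphi_1}(\bar\pi)+R_2^{\varphi_2}(\bar\pi)\big]-Ch^{3/2}.
\]
For small $h$ this is bounded away from $0$, uniformly over simple profiles. The regrets for $s_i\,\id$ are linear, so the bound extends to the closed convex hull.
\end{proof}

\subsection{Construction of the counterexample}

\begin{theorem}\label{thmB}
Under Assumption \ref{H}, let $\ind(f_1)+\ind(f_2)\geq3$. Then there exist $d\in(0,T)$, $\varepsilon>0$, and a game with dates $\{0,d,T\}$ and bounded ordered payoffs which has no $\varepsilon$-equilibrium.
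\end{theorem}

In this subsection, $i$ denotes an agent of index $2$ and $j$ his opponent. The agents are not symmetric, because agent 1 has priority. We distinguish two cases.

\medskip
\emph{Case I:} $\ind(f_1)=2$ and $\ind(f_2)\geq1$. We take $i=1$, $j=2$.

\emph{Case II:} $\ind(f_1)=1$ and $\ind(f_2)=2$. We take $i=2$, $j=1$.
\medskip

For both agents, the points of $\R^3$ where $H$ is differentiable with $\partial_vH>0$ form a set of positive Lebesgue measure, and so do those with $\partial_vH<0$. Otherwise Rademacher's theorem, Fubini's theorem and continuity would give index $0$.

The first step is a game in which agent $j$ moves the range of agent $i$ against him.

\begin{proposition}\label{switch}
There exist $s\in\{-1,1\}$, with $s=1$ in Case II, an elementary game $\Gamma_0$ of arbitrarily small duration, and numbers $m^*,M^*$, such that every $\pi\in\cc(\Gamma_0)$ with $R_j^{s\,\id}(\pi)=0$ satisfies
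\begin{align*}
J_i=M_i&\ \Longrightarrow\ m_i<m^*\text{ and }M_i<M^*,\\
J_i=m_i&\ \Longrightarrow\ m_i>m^*\text{ and }M_i>M^*.
\end{align*}
\end{proposition}

\begin{proof}
The game has duration $h$. It depends on $\delta\in(0,1)$, on two pairs $(y^\pm,z^\pm)$, and on a point $q=(y,z,v)$ at which $H_i$ is differentiable with $\mu:=|\partial_vH_i(q)|>0$. On $\{\theta>h\}$, agent $i$ chooses $x\in\{+1,-1\}$, and
\begin{equation}\label{spine}
\text{agent $i$ receives } y+\delta x+z\zeta_h,\qquad \text{agent $j$ receives } y^x+z^x\zeta_h .
\end{equation}
In Case II, agent 1 can pre-empt this choice, but he then receives at least $1$ less. A profile has \emph{type $x$} if, on $\{\theta>h\}$, agent $i$ always chooses $x$ and is never pre-empted. For a profile of either type, Lemma \ref{window}(iii) shows that $M_i$ may be computed over the deviations of type $+1$, and $m_i$ over those of type $-1$.

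Put $\kappa:=\mu h\delta$ and $a^x:=y+\delta x+hH_i(y+\delta x,z,v)$. We write $o(1)$ for quantities which tend to $0$, uniformly in the profile, when first $h\to0$ and then $\delta\to0$. We shall attach to each profile of either type a number $p\in[0,1]$ with two properties.
\begin{enumerate}
\item[(a)] $M_i=a^++\kappa(1+p+o(1))$. Also $m_i=a^-+\kappa(p-2+o(1))$ in Case I, and $m_i=a^-+\kappa(2p+o(1))$ in Case II.
\item[(b)] Suppose $R_j^{s\,\id}\leq h^2$. If the type is $+1$ and $M_i-J_i\leq h^2$, then $p\leq\frac15+o(1)$. If the type is $-1$ and $J_i-m_i\leq h^2$, then $p\geq\frac45-o(1)$.
\end{enumerate}

\emph{Step 1: (a) and (b) suffice.} Fix $\delta$, and then $h$ as small as desired, so that the terms $o(1)$ in (a) and (b) are at most $\frac1{10}$ in absolute value. Let $m^*,M^*$ be the expressions in (a) with $p=\frac12$ and without the error terms.

Let $\pi\in\cc(\Gamma_0)$ satisfy $R_j^{s\,\id}=0$ and $M_i-J_i=0$. Both forms are linear and non-negative. So $\pi$ is a finite convex combination of points, each of which is a limit of positions along which both forms tend to $0$. Consider such a sequence of profiles. Apply Lemma \ref{window}(iii), first to agent 1 if we are in Case II, and then to agent $i$. It shows that the play on $\{\theta>h\}$ differs from type $+1$ with probability tending to $0$. By continuity we may assume that the profiles have type $+1$. Then (a) and (b) give $m_i\leq m^*-\kappa/10$ and $M_i\leq M^*-\kappa/10$ in the limit, and hence at $\pi$. The case $J_i=m_i$ is symmetric.

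\emph{Step 2: the game in Case I.} Choose differentiability points $q^\pm=(y^\pm,z^\pm,v^\pm)$ of $H_2$, with $y^+<y^-$, at which $\partial_vH_2$ is non-zero and has opposite signs. Put $\mu^\pm:=|\partial_vH_2(q^\pm)|$. Choose successively $\iota\in\{-1,1\}$, $q$ and $s$ such that
\[
\iota(v^+-v^-)\leq0,\qquad \iota\,\partial_vH_1(q)>0,\qquad s\,\iota\,\partial_vH_2(q^+)>0 .
\]
Fix $\rho>0$ such that $H_2(y^\pm,z^\pm,\cdot)$ differs from its tangent at $v^\pm$ by at most $\mu^\pm\rho/10$ on $[v^\pm-\rho,v^\pm+\rho]$.

Split $\{\theta\leq h\}$ into $B:=\{\theta\leq h,\ W_h>W_\theta\}$ and its complement $B'$ in $\{\theta\leq h\}$. Each has conditional probability $\frac12$ given $\cf_\theta$.
\begin{itemize}
\item On $B$, agent 1 chooses $x'\in\{+1,-1\}$, and the outcome is $(v+2\delta\iota x',\,2v^{x'})$.
\item On $B'$, agent 2 chooses $w\in\{+1,-1\}$, and the outcome is $(v+2\delta\iota u,\,-2\rho\iota u)$. Here $u=0$ if agent 1 stops, and $u=w$ otherwise.
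\end{itemize}
We check \eqref{order}. On $B$, and for small $h$ on $\{\theta>h\}$, the agents rank the two possible outcomes in opposite ways. Let $O_1$ be the one which is lower for agent 1, and let $O_2=O_0$ be the other. The choice then belongs to agent 1 alone. On $B'$, let $O_1,O_2,O_0$ correspond to $u=0,\iota,-\iota$.

Put $\bar x:=2\E[x'\I_B|\cf_\theta]$, $\bar u:=2\E[u\I_{B'}|\cf_\theta]$ and $p:=P(w=1\,|\,B')$. On $\{\theta\leq h\}$,
\[
\E[\xi^1|\cf_\theta]=v+\delta\iota(\bar x+\bar u),\qquad
\E[\xi^2|\cf_\theta]=\tfrac{1+\bar x}{2}v^++\tfrac{1-\bar x}{2}v^--\rho\iota\bar u .
\]
For a profile of type $x$, Lemma \ref{window}(ii) and differentiability at $q$ give
\[
J_1=a^x+\kappa\big(\E^1\bar x+\E^1\bar u+o(1)\big).
\]
Agent 1 controls $\E^1\bar x\in[-1,1]$ and $\E^1\bar u\in[p-1,p]$ independently, and can reach the endpoints. This proves (a).

Consider a profile of type $+1$ as in (b). Then $\E^1(1-\bar x)=o(1)$ and $\E^1\bar u=p+o(1)$. A deviation of agent 2 changes neither $\bar x$ nor the type. By Lemma \ref{window}(ii), this profile and all these deviations satisfy
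\[
sJ_2=sy^++shH_2(q^+)-h\rho\mu^+\big(\E^1\bar u+e+o(1)\big),\qquad |e|\leq\tfrac1{10}.
\]
The deviation $w\equiv-1$ makes $\bar u\leq0$. Hence the original profile has $\E^1\bar u\leq\frac15+o(1)$, and so $p\leq\frac15+o(1)$.

For type $-1$, we have $\E^1(1+\bar x)=o(1)$ and $\E^1\bar u=p-1+o(1)$. The expansion of $sJ_2$ is now taken at $q^-$, and the coefficient $-h\rho\mu^+$ becomes $+h\rho\mu^-$. The deviation $w\equiv1$ gives $\E^1\bar u\geq-\frac15-o(1)$. This proves (b).

\emph{Step 3: the game in Case II.} Since $\ind(f_1)=1$, we can choose $(y^\pm,z^\pm)$ such that $H^+:=H_1(y^+,z^+,\cdot)$ is non-decreasing, $H^-:=H_1(y^-,z^-,\cdot)$ is non-increasing, and neither is constant. Choose $v_0$ and $L>0$ with
\begin{equation}\label{gaps}
H^+(v_0+L)>H^+(v_0+\tfrac45L),\qquad H^-(v_0)>H^-(v_0+L).
\end{equation}
For this, take $v_0+L$ large and then, keeping it fixed, $v_0$ very negative. Choose $q$ with $\partial_vH_2(q)>0$.

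On $\{\theta>h\}$, let $O_0$ and $O_2$ be the outcomes \eqref{spine} for $x=+1$ and $x=-1$ respectively, and let $O_1:=(\min(O^1_0,O^1_2)-1,\,O^2_2)$. On $\{\theta\leq h\}$, put
\[
O_1:=(v_0,\,v+2\delta),\qquad O_0:=(v_0+L,\,v+\delta),\qquad O_2:=(v_0+5L,\,v).
\]
Condition \eqref{order} holds. Let $p_1,p_0,p_2$ be the conditional probabilities of these three outcomes given $\cf_\theta$, and put $p:=\E^1p_1$. For a profile of type $x$, Lemma \ref{window}(ii) gives
\[
J_2=a^x+\kappa\big(2p+\E^1p_0+o(1)\big),\qquad
J_1=y^x+h\,\E^1H^x\big(v_0+L(p_0+5p_2)\big)+h\,o(1).
\]
Agent 2 cannot change $p$, and he can move $\E^1p_0$ between $0$ and $1-p$. This proves (a).

For a profile of type $+1$ as in (b), we have $\E^1p_2=o(1)$. By never stopping, agent 1 makes the argument of $H^+$ at least $v_0+L$. Hence
\[
\E^1\big[H^+(v_0+L)-H^+(v_0+L(1-p_1))\big]=o(1).
\]
The integrand is non-negative, so \eqref{gaps} gives $P^1(p_1\geq\frac15)=o(1)$.

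For type $-1$ we have $\E^1p_0=o(1)$. Comparing with the deviation in which agent 1 stops on $\{\theta\leq h\}$, we get
\[
\E^1\big[H^-(v_0)-H^-(v_0+5L(1-p_1))\big]=o(1),
\]
so $P^1(p_1\leq\frac45)=o(1)$. This proves (b).
\end{proof}

The range of agent $i$ in $\Gamma_0$ is very short. The next lemma will serve to stretch it.

\begin{lemma}\label{interval}
Let $a\leq b$, $c\in\R$, $\eta>0$ and $0<d\leq1\wedge T$. There is an elementary game $\Gamma$ of duration $d$ such that every point of $\cc(\Gamma)$ satisfies
\begin{itemize}
\item in Case I: $m_j=M_j=c$, $m_i=a$ and $M_i=b$;
\item in Case II: $M_j=c$ and $|m_i-a|+|M_i-b|\leq\eta\,(M_j-J_j)^{1/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c'$ be $c$ carried forward to $d$ for agent $j$. The map $u\mapsto\ce^{f_i}_{0,d}(u\I_{\{\theta>d\}})$ is the flow of a scalar Lipschitz differential equation, by \eqref{Hform}, hence an increasing bijection of $\R$. Let $a'\leq b'$ be the preimages of $a$ and $b$. On $\{\theta\leq d\}$, all outcomes give $0$ to agent $i$ and $c'$ to agent $j$.

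In Case I, put $O_1:=(a',c')$ and $O_2=O_0:=(b',c')$ on $\{\theta>d\}$. The claim follows from Lemma \ref{window}(iii) with $h=d$.

In Case II, put $O_1:=(c'-\beta,a')$, $O_2:=(c',a')$ and $O_0:=(c',b')$ on $\{\theta>d\}$, with $\beta>0$. Lemma \ref{window}(iii) gives $M_1=c$ and $\beta P^0(A_1)^2\leq C(c-J_1)$. It also gives $(m_2,M_2)=(a,b)$ when $P^0(A_1)=0$. By \eqref{apriori}, $|m_2-a|+|M_2-b|\leq CP^0(A_1)^{1/2}$ in general. The constants do not depend on $\beta$, so the stated inequality holds for all positions when $\beta$ is large. It defines a closed convex set, and therefore holds on $\cc(\Gamma)$.
\end{proof}

We shall use the following fact about sequences $J\leq M$ indexed by $\varrho\to0$:
\begin{equation}\label{star}
\varphi'(b)>0,\quad J\to b,\quad M=b+O(\varrho),\quad \varphi(J)\geq\varphi(M)
\quad\Longrightarrow\quad M-J=o(\varrho).
\end{equation}
Indeed, $0\leq\varphi(J)-\varphi(M)=-\varphi'(b)(M-J)+o(M-J)+o(\varrho)$. There is a mirror statement for $m\leq J$ at a point of negative derivative, to which we also refer as \eqref{star}.

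\begin{proposition}\label{valley}
There is an elementary game of arbitrarily small duration which is $(s_1\id,s_2\id)$-blocked, where $s_j=1$ and $s_i\in\{-1,1\}$.
\end{proposition}

\begin{proof}
Since $\ind(f_i)=2$, there are $(y,z)$, $s_i\in\{-1,1\}$ and $u_1<u_2<u_3$ such that $\varphi_i:=s_iH_i(y,z,\cdot)$ satisfies $\varphi_i(u_2)<\min(\varphi_i(u_1),\varphi_i(u_3))$. A Lipschitz function maps the set where its derivative vanishes or does not exist to a null set. Choose a level strictly between these two numbers and outside this null set. Let $a<u_2<b$ be the points nearest to $u_2$ at which $\varphi_i$ takes this level. Then
\begin{equation}\label{ab}
\varphi_i(a)=\varphi_i(b)>\varphi_i(u)\ \text{ for } a<u<b,\qquad \varphi_i'(a)<0<\varphi_i'(b).
\end{equation}

Take $s,\Gamma_0,m^*,M^*$ from Proposition \ref{switch}. Choose $\varphi_j:=H_j(y',z',\cdot)$ and $c$ with $s\varphi_j'(c)>0$. For small $\varrho>0$, let $\Gamma_\varrho$ be the game of Lemma \ref{interval} with the same duration as $\Gamma_0$ and with $(a,b,c,\eta)$ replaced by
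\[
\Big(\frac{a-\varrho m^*}{1-\varrho},\ \frac{b-\varrho M^*}{1-\varrho},\ \frac{c}{1-\varrho},\ \varrho^2\Big).
\]
We claim that $R_1^{\varphi_1}+R_2^{\varphi_2}>0$ on $\varrho\,\cc(\Gamma_0)+(1-\varrho)\cc(\Gamma_\varrho)$ for small $\varrho$. Lemmas \ref{mix} and \ref{jump} then finish the proof.

Suppose not. Along a sequence $\varrho\to0$, both regrets vanish at points $\pi=\varrho\pi^0+(1-\varrho)\pi'$, and we may assume $\pi^0\to\pi^\infty\in\cc(\Gamma_0)$. Coordinates without a superscript refer to $\pi$.

Consider agent $j$. We have $M_j=c+O(\varrho)$. In Case I also $m_j=c+O(\varrho)$, so $J_j\to c$. In Case II, $\varphi_j$ is non-decreasing with $\varphi_j'(c)>0$, and $\varphi_j(J_j)\geq\varphi_j(M_j)$ again forces $J_j\to c$. In both cases \eqref{star} gives $R_j^{s\,\id}(\pi)=o(\varrho)$. This regret is linear and non-negative, so $R_j^{s\,\id}(\pi^\infty)=0$ and $R_j^{s\,\id}(\pi')\to0$. Lemma \ref{interval} now yields
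\begin{equation}\label{ends}
m_i=a+\varrho(m_i^\infty-m^*)+o(\varrho),\qquad M_i=b+\varrho(M_i^\infty-M^*)+o(\varrho).
\end{equation}

Consider agent $i$. The number $J_i$ maximizes $\varphi_i$ on $[m_i,M_i]$, so by \eqref{ab} it tends to $a$ or to $b$ along a subsequence. Suppose $J_i\to b$. By \eqref{star}, $M_i-J_i=o(\varrho)$, hence $J_i^\infty=M_i^\infty$. Proposition \ref{switch} and \eqref{ends} then give
\[
m_i<a<J_i\leq M_i<b
\]
for small $\varrho$. Thus $a\in[m_i,M_i]$ and $\varphi_i(a)>\varphi_i(J_i)$, a contradiction. If $J_i\to a$, the same argument gives $a<m_i\leq J_i<b<M_i$, and $\varphi_i(b)>\varphi_i(J_i)$ is again a contradiction.
\end{proof}

\noindent\textbf{Conclusion.} Let $\Gamma_1$ be the game of Proposition \ref{valley}. If $s_i=1$, Lemma \ref{realize} proves Theorem \ref{thmB}.

If $s_i=-1$, we use one more jump to reverse the sign of agent $i$. Choose $\varphi_i:=H_i(y_i,z_i,\cdot)$ and $c_i$ with $\varphi_i'(c_i)<0$, and $\varphi_j:=H_j(y_j,z_j,\cdot)$ and $c_j$ with $\varphi_j'(c_j)>0$. Let $\Gamma'$ have the same duration as $\Gamma_1$, three equal constant outcomes, and values $c_i/(1-\varrho)$ and $c_j/(1-\varrho)$. If both regrets vanished at a point of $\varrho\,\cc(\Gamma_1)+(1-\varrho)\cc(\Gamma')$ along a sequence $\varrho\to0$, then \eqref{star} would give a point of $\cc(\Gamma_1)$ with $J_i=m_i$ and $J_j=M_j$. No such point exists. So Lemmas \ref{mix} and \ref{jump} give an $(\id,\id)$-blocked game of arbitrarily small duration, and Lemma \ref{realize} completes the proof of Theorem \ref{thmB}.

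\subsection{Concave drivers and game options}

Theorems \ref{thmA} and \ref{thmB} together prove \eqref{main} under Assumption \ref{H}, whether or not the games are required to have ordered payoffs. For concave or convex drivers they also settle the existence of exact equilibria.

\begin{corollary}
Under Assumption \ref{H}, suppose that each driver is either concave in $\ell$ for all $(y,z)$, or convex in $\ell$ for all $(y,z)$. Then every game with ordered payoffs has a Nash equilibrium if and only if at least one of the drivers has index $0$.
\end{corollary}

\begin{proof}
By the Lipschitz property, the functions $H(y,z,\cdot)$ differ from one another by bounded functions. A concave function is non-decreasing exactly when it is bounded below at $+\infty$, and non-increasing exactly when it is bounded below at $-\infty$. So if one of these functions is monotone, all are monotone in the same direction. The convex case is similar. Hence index $1$ does not occur, and Theorems \ref{thmA} and \ref{thmB} apply.
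\end{proof}

For the standard deviation principle, the counterexample can be taken to be a game option.

\begin{corollary}
Under Assumption \ref{H}, let $f_1=g_{\alpha_1}$ and $f_2=g_{\alpha_2}$ be given by \eqref{sd}. If $\min(\alpha_1,\alpha_2)\leq\sqrt\lambda$, every game has a Nash equilibrium. Otherwise, some bounded game option with three dates has no $\varepsilon$-equilibrium for small $\varepsilon>0$.
\end{corollary}

\begin{proof}
If $\alpha\leq\sqrt\lambda$, then $g_\alpha+\lambda\ell$ is non-decreasing in $\ell$, and Theorem \ref{thmA} applies. Let now $\alpha_1,\alpha_2>\sqrt\lambda$. For $k=1,2$, the function $H_k(y,0,v)=\lambda(v-y)-\alpha_k\sqrt\lambda\,|v-y|$ is strictly increasing in $v\leq y$ and strictly decreasing in $v\geq y$.

Take $O_1=(0,0)$, $O_2=(1,-1)$, $O_0=(-1,1)$, and put $\varphi_1:=-H_1(0,0,\cdot)$, $\varphi_2:=H_2(0,0,\cdot)$. With classical expectations, the positions would form a compact convex set on which
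\[
J_1=-J_2,\qquad [m_1,M_1]=[p-1,p],\qquad [m_2,M_2]=[-r,r],
\]
where $p=P(A_2)$ and $r=P(A_1^c)$. On this set $R_2^{\varphi_2}=0$ forces $J_2=0$. Then $J_1=0$ is the strict minimum point of $\varphi_1$, so $R_1^{\varphi_1}>0$. By Lemma \ref{window}(i), the game is $(\varphi_1,\varphi_2)$-blocked when its duration is small.

Lemma \ref{jump} gives a $(-\id,\id)$-blocked game. By Lemma \ref{window}(ii), its positions lie in $[-\frac12,\frac12]^6$ for small $h$. It is therefore also $(H_1(-1,0,\cdot),H_2(1,0,\cdot))$-blocked, and a second application of Lemma \ref{jump} gives an $(\id,\id)$-blocked game.

Carrying forward does not change a payoff here, since $g_\alpha(0,0)=0$. The outcomes added in the two steps are thus $(0,0)$ and $(-1,1)$. All outcomes have sum zero, so Lemma \ref{realize} produces a game option.
\end{proof}

\section{Further developments}\label{s5}

Two questions remain open. First, when both drivers have index $1$, we obtain $\varepsilon$-equilibria but do not know whether exact equilibria always exist. Under Assumption \ref{H}, this is the only pair of indices for which exact existence is undecided. Second, we have proved the necessity in \eqref{main} only under Assumption \ref{H}. With several jump marks or with random drivers, the two agents may lose monotonicity on different marks or in different scenarios, and we expect an exact criterion to involve more than the two indices.

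\appendix
\section{Appendix}

\begin{lemma}\label{best}
Let $E$ be a single point. An agent with an arbitrary, possibly random, Lipschitz driver $g$ has a best reply to every strategy of the opponent.
\end{lemma}

\begin{proof}
Let $\xi^-\leq\xi^+$ belong to $L^2(\cf_b)$ and let $a<b$. We first show that the variables $\ce^g_{a,b}(\xi)$, for $\xi^-\leq\xi\leq\xi^+$, have a largest and a smallest element, and that each is attained by some $\xi$ with values in $\{\xi^-,\xi^+\}$.

\emph{Step 1: bounds.} In the form \eqref{Hform}, solve the Lipschitz system for $(U^+,U^-)$ with terminal values $(\xi^+,\xi^-)$ and drivers
\[
\max_{v\in I_t}H(t,U^+,Z^+,v),\qquad \min_{v\in I_t}H(t,U^-,Z^-,v),
\]
where $I_t$ is the segment with endpoints $\hat U^-_t$ and $\hat U^+_t$. Let $U$ solve the BSDE with driver $g$ and a terminal value between $\xi^-$ and $\xi^+$. Put $D_1:=(U-U^+)^+$ and $D_2:=(U^--U)^+$, and define $\hat D_1,\hat D_2$ in the same way from $\hat U,\hat U^\pm$. The distance from $\hat U$ to $I$ is at most $\hat D_1+\hat D_2$. So the drift of $D_1^2$ is at least
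\[
-CD_1\big(D_1+|Z-Z^+|+\hat D_1+\hat D_2\big)+\I_{\{D_1>0\}}|Z-Z^+|^2+\lambda(\hat D_1^2-D_1^2),
\]
and similarly for $D_2^2$. The sum of the two drifts is at least $-C(D_1^2+D_2^2)$. By Gronwall's lemma, $U^-\leq U\leq U^+$.

\emph{Step 2: attainment.} We construct a solution $U$ of \eqref{Hform} forwards, from $U_a=U^+_a$ or from $U_a=U^-_a$, by two rules.
\begin{itemize}
\item When $U$ meets $U^+$, it follows $U^+$ until the next jump of $N$, and then jumps to the smallest maximizer $v\in I_t$ in the driver of $U^+$. The rule at $U^-$ is symmetric. If both rules apply, we use the first.
\item Strictly between $U^-$ and $U^+$, it solves \eqref{Hform} with $Z_t=(b-t)^{-1/2}$ and $\hat U_t=\hat U^+_t$.
\end{itemize}
As $N$ has finitely many jumps, this defines $U$, and $U^-\leq U\leq U^+$. The second regime cannot last until $b$. Indeed, its drift is integrable, so $\int^t(b-u)^{-1/2}dW_u$ would stay bounded as $t\uparrow b$, which has probability zero. Hence $U_b\in\{\xi^-,\xi^+\}$.

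The processes $U$ and $\hat U$ are square-integrable, being enclosed by $U^\pm$ and $\hat U^\pm$. It\^o's formula for $U^2$ and localization show that $Z$ is square-integrable too. By uniqueness, $U_a=\ce^g_{a,b}(U_b)$.

\emph{Step 3: induction.} Fix the opponent's strategy. We claim that for each move $j$ the agent has two strategies whose values $V^-_j\leq V^+_j$ enclose the value $V_j$ of each of his strategies. Assume this for $j+1$. Then the largest and smallest continuation values at move $j$ are attained. For even $j$ they are $V^\pm_{j+1}$. For odd $j$, by Steps 1 and 2, they are obtained by pasting the two strategies along an event known at move $j+1$. If move $j$ belongs to the agent, we take their maximum, respectively minimum, with his stopping payoff. Otherwise we apply the opponent's decision. This proves the claim, and the strategy with value $V_0^+$ is a best reply.
\end{proof}

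\end{document}
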